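# The Price of Clustering a Gang of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a gang of bandits, each of the $n$ nodes of a social graph hosts a linear contextual bandit, and neighbors have similar parameters. Cesa-Bianchi, Gentile and Zappella proposed two ways to make learning scale: merge users into macro-nodes, or split the network into blocks that do not communicate. We determine the worst-case cost of these reductions when the partitions are fixed before play, possibly at random, and any learner may run inside a block. The benchmark is the minimax expected regret on the same graph, with known smoothness budget and horizon $T$, and with adaptively chosen users and contexts.

Let each block hold at most $b$ macro-nodes. Up to logarithms in $n$ and $T$, splitting alone costs a factor $(n/b)^{1/2}$, and the two reductions together cost $(n/b)^{1/4}$. The latter loss already occurs on a binary tree. If the users' visit frequencies are known, independent bandits on the parts of a suitable random partition come within $O(\sqrt{\log T})$ of minimax on every connected graph. The hypercube shows that this factor is optimal.

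## 1 Introduction

A recommender can learn faster by passing one user's feedback to that user's friends. The GOB.Lin algorithm of Cesa-Bianchi, Gentile and Zappella [1] does this through the graph Laplacian, at a cost per round that is quadratic in the number of users. The same paper offers two cheaper variants. GOB.Lin.MACRO merges each cluster of users into one node, and GOB.Lin.BLOCK runs a separate learner in each cluster. On each of the two real datasets in [1], one of the variants did better than the full algorithm. The case for them was empirical, which leaves open how far such reductions can go.

We answer this for the reductions themselves, allowing any clustering rule and any bandit algorithm. The only requirement is that the partitions be chosen before play. The size parameter is the largest number $b$ of macro-nodes in a block; GOB.Lin then works with matrices of side $db$, where $d$ is the context dimension. We compare the best such learner with the best unrestricted learner on the same graph, both knowing the horizon and the smoothness budget. The worst-case ratios of expected regret are as follows.

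| Reduction | Visit frequencies | Worst-case ratio |
|---|---|---|
| Merging only, $b\le n/4$ | unknown | unbounded as $T$ grows |
| Splitting only | unknown | $(n/b)^{1/2}$, up to logarithms in $n,T$ |
| Both | unknown | $(n/b)^{1/4}$, up to logarithms in $n,T$ |
| Both | known | $O(\sqrt{\log T})$ with $b=1$; tight on the hypercube for $b\le n^{1/4}$ |

The first three rows allow adaptive users and contexts, as in [1]. In that setting, no clustering rule reduces the block size polynomially without a polynomial loss on some graph. The last row identifies the cause: the partition must be chosen without knowing who will visit. Given that knowledge, sharing between clusters gains very little, even on graphs with no cluster structure.

Our upper bounds use a new algorithm inside the blocks, and are not claims about GOB.Lin or the clustering tool used in [1]. Our lower bounds do cover both variants as run there.

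## 2 Related work

Later work on the model improves the running time or the regret bound [2, 3], refines the confidence intervals for a multitask kernel [4], or treats nonlinear payoffs [5]. Herbster et al. [6] obtain fast algorithms for an adversarial version, by a method that does not rely on one fixed partition. Online clustering of bandits [7] assumes that users form clusters with identical parameters, which we do not assume. Lower bounds in terms of effective dimension or information gain are known for spectral and kernel bandits [8, 9]. We know of no earlier comparison of merging and splitting with the minimax regret on general graphs.

The closest results on partitions concern graph signals. Pilavcı et al. [10] show that averaging over the trees of a random spanning forest equals Laplacian regularization in expectation. Loukas [11] gives spectral guarantees for coarsening. Kwok et al. [12] show that a scalar function either has a good step approximation or yields many smooth localized functions. Our proof of Theorem 2 follows a similar dichotomy for vector-valued maps, with cutoffs in the spirit of [13] and a variant of the facility-location radii of Mettu and Plaxton [14]. Covers in the resistance metric were used for graph prediction by Herbster [15].

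Our algorithm combines the log-determinant exploration rule of Foster et al. [16] with the online Newton step [17]. For general misspecification of size $\epsilon$, the bound in [16] contains a term $\epsilon\sqrt d\,T$, and the factor $\sqrt d$ is in general necessary [18]. Merging users leaves each round linear, and we use this to remove that factor.

## 3 Learning model

Let $G=(V,E)$ be a known connected graph on $n\ge2$ nodes, with Laplacian $L$. For a map $F$ from $V$ to a Euclidean space, put
$$\mathcal E(F)=\sum_{(i,j)\in E}\|F_i-F_j\|^2 .$$
The learner knows $d$, $T$ and a budget $S>0$. The environment fixes $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ with $\|u_i\|\le1$ and $\mathcal E(U)\le S^2$.

In round $t$ the environment presents a user $i_t$ and a finite set $\mathcal X_t$ in the unit ball of $\mathbb R^d$. Both may depend on $U$ and on the past. The learner picks $x_t\in\mathcal X_t$ and receives $a_t\in[-1,1]$ with conditional mean $u_{i_t}^\top x_t$. Its regret in that round is
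$$r_t=\max_{x\in\mathcal X_t}u_{i_t}^\top(x-x_t).$$
Let $\mathcal R^*$ be the infimum over learners of the supremum over environments of $\mathbb E\sum_{t\le T}r_t$.

An *architecture of width $b$* partitions the users into macro-nodes, and groups the macro-nodes into blocks of at most $b$ each. A learner with this architecture sees the macro-node of each user, but not the user. Its choice may depend on $t$, the current macro-node and context set, its own randomness, and the earlier rounds of the same block. The architecture is drawn before play, from any distribution depending on $G,d,S,T$. Hashing user identities into buckets is one example.

Write $\mathcal R_b$ for the minimax regret of these learners. Write $\mathcal R_b^{\rm merge}$ if there must be only one block, and $\mathcal R_b^{\rm split}$ if all macro-nodes must be singletons. With the confidence width used in the experiments of [1], these two subclasses contain GOB.Lin.MACRO and GOB.Lin.BLOCK respectively. Width one means one independent bandit per cluster.

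An environment *has frequencies $\mu$* if, against every learner, each user $i$ appears $T\mu_i$ times in expectation. Examples are independent draws from $\mu$ and adaptive orderings of a fixed multiset of visits. The contexts remain arbitrary. We write $\mathcal R^*(\mu)$ and $\mathcal R_b(\mu)$ for the minimax regrets over these environments, with $\mu$ known when the architecture is chosen.

Throughout, $\lesssim$ hides a universal constant, $|A|$ is the determinant of a matrix $A$, $A^+$ is its pseudoinverse, $\|v\|_A^2=v^\top Av$, and
$$\ell=\ln(e+T/d^2).$$

## 4 Algorithm and regret analysis

Each block runs the algorithm of Figure 1 on its own rounds. The algorithm is given a feature vector $\phi_i\in\mathbb R^q$ for each user of the block, and models $u_i$ by $W\phi_i$. We identify $W\in\mathbb R^{d\times q}$ with a vector $w$, so that $W\phi_i=Z_iw$ for $Z_i=\phi_i^\top\otimes I_d$. Let $\mathcal W$ be the closed convex set on which $\|W\phi_i\|\le2$ for all users of the block.

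> **Input:** features $\phi_i$ and a scale $s>0$. Start with $w=0$ and $A=dI$.
>
> In each round of the block:
> 1. Set $Z=Z_{i_t}$ and $\hat u=Zw$.
> 2. Find a distribution $\nu$ on $\mathcal X_t$ maximizing $\mathbb E_\nu[\hat u^\top x]+\frac sd\ln|H|$. Here $H=\mathbb E_\nu[xx^\top]$, and the determinant is taken on the span of $\mathcal X_t$.
> 3. Play $x_t\sim\nu$ and observe $a_t$.
> 4. Set $Q=H(I+dH)^{-1}$ and $g=(\hat u^\top x_t-a_t)(I+dH)^{-1}x_t$.
> 5. Replace $A$ by $A+Z^\top QZ$. Then replace $w$ by the projection of $w-A^{-1}Z^\top g$ onto $\mathcal W$ in the norm $\|\cdot\|_A$.
>
> **Figure 1.** The algorithm run in one block.

The algorithm sees a user only through $\phi_i$, so users with equal features can be merged. With $b$ macro-nodes the features span at most $b$ dimensions, so $A$ needs side at most $db$. Step 4 caps the eigenvalues of the design at $1/d$, which limits the harm done by differences between merged users.

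### 4.1 Regret analysis

All proofs are in the appendix. The first lemma bounds the regret of one block.

**Lemma 1.** *Run the algorithm in a block $B$, and let $T_B$ be the number of its rounds. For every fixed $W\in\mathcal W$, with all sums taken over those rounds,*
$$\mathbb E\sum_t r_t\le\mathbb E\left[4sT_B+\frac1{2s}\left(d^2\|W\|_F^2+9d^2\ln\Big|I+\frac1{d^2}\sum_t\phi_{i_t}\phi_{i_t}^\top\Big|+\sum_t\|u_{i_t}-W\phi_{i_t}\|^2\right)\right].$$

For a single macro-node, take $\phi_i=1$. Then for every fixed $v$ with $\|v\|\le1$,
$$\mathbb E\sum_t r_t\le\mathbb E\left[4sT_B+\frac1{2s}\Big(10d^2\ell+\sum_t\|u_{i_t}-v\|^2\Big)\right].\tag{1}$$
If all users lie within $\epsilon$ of $v$, tuning $s$ gives regret $O(d\sqrt{\ell T}+\epsilon T)$.

To compare such bounds with the minimax regret, we need a lower bound for all learners on an arbitrary graph.

**Lemma 2.** *Let $\mu$ be a distribution on $V$, and let $\Phi:V\to\mathbb R^q$ satisfy*
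$$\max_i\|\Phi_i\|\le1,\qquad\mathcal E(\Phi)\le S^2,\qquad\sum_i\mu_i\Phi_i\Phi_i^\top\preceq\frac{d^2}TI .$$
*Then $\mathcal R^*\ge\mathcal R^*(\mu)\ge\frac T{64}\sum_i\mu_i\|\Phi_i\|$.*

The two lemmas limit what any algorithm can gain over clustering.

**Theorem 1.** *For every connected $G$, all $d,S,T$, and $1\le b\le n$,*
$$\mathcal R_b\lesssim\Big(\sqrt\ell+(\ell n/b)^{1/4}\Big)\mathcal R^*\qquad\text{and}\qquad\mathcal R_b^{\rm split}\lesssim\sqrt{\ell n/b}\;\mathcal R^* .$$
*Both bounds are attained with deterministic architectures.*

The exponent $1/4$ comes from balancing two options. A greedy cover in the resistance metric identifies a number $k$ of users that any learner must learn essentially separately. Ignoring logarithms, merging around these users loses a factor $\sqrt k$, while splitting loses $\sqrt{n/(bk)}+(n/b)^{1/4}$. The better option does worst when $k\approx\sqrt{n/b}$.

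**Theorem 2.** *For every connected $G$, all $d,S,T$, and every distribution $\mu$ on $V$,*
$$\mathcal R_1(\mu)\lesssim\sqrt\ell\;\mathcal R^*(\mu).$$

Here the partition is random. Its distribution comes from the minimax theorem and does not depend on $U$.

## 5 Lower bounds

We now show that Theorem 1 is tight up to logarithms, and Theorem 2 up to a constant. The examples work in every dimension. The hard environments use independent arrivals and a fixed context set, and are chosen without seeing the architecture.

**Binary tree.** Any two leaves can be given opposite preferences at constant Laplacian cost. A learner must therefore keep a constant fraction of the leaves in distinct macro-nodes. This forces about $n/b$ blocks, and each block must learn a common preference from scratch.

**Theorem 3.** *Let $G$ be the complete binary tree of depth $p\ge2$, so that $n=2^{p+1}-1$. Let $d\ge1$ and $1\le b\le n$.*

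*(a) If $S=1$ and $T=d^2\lceil p^22^p/b\rceil$, then*
$$\mathcal R_b\gtrsim\frac{(n/b)^{1/4}}{(\ln n)^{3/4}}\;\mathcal R^* .$$

*(b) If $S=1$ and $b\le n/4$, then $\mathcal R_b^{\rm merge}\ge T/(2p)$ for every $T$, while $\mathcal R^*\lesssim d\sqrt{\ell nT}$.*

*(c) If $T\ge d^2n/b$ and $S\le d/\sqrt{nT}$, then $\mathcal R_b^{\rm split}\gtrsim\sqrt{n/(b\ell)}\;\mathcal R^*$. This part holds on every connected graph.*

**Hypercube.** A large subset of the hypercube is far from constant on a typical coordinate, so merging it loses a constant fraction of a one-coordinate preference. An unrestricted learner can instead fit all the low-degree Fourier coefficients, as in [19].

**Theorem 4.** *Let $G$ be the hypercube on $n=2^D$ nodes, let $\mu$ be uniform, and let $d\ge1$. Set $T=d^2\lceil n^{5/4}\rceil$ and $S^2=d^2n^{5/4}/(16T)$. Then for every $b\le n^{1/4}$,*
$$\mathcal R_b(\mu)\gtrsim\sqrt\ell\;\mathcal R^*(\mu).$$

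These lower bounds concern fixed partitions, not running time in general. They leave open what can be achieved by reclustering during play, by overlapping clusters, or by the per-feature hashing that [1] suggests as future work.

## References

[1] N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. NIPS 2013; arXiv:1306.0811.

[2] S. Vaswani, M. Schmidt, L. Lakshmanan. Horde of bandits using Gaussian Markov random fields. AISTATS 2017.

[3] K. Yang, L. Toni, X. Dong. Laplacian-regularized graph bandits: algorithms and theoretical analysis. AISTATS 2020.

[4] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. arXiv:2308.01744.

[5] S. Wu, A. A. Amini. Laplacian kernelized bandit. arXiv:2601.00461.

[6] M. Herbster, S. Pasteris, F. Vitale, M. Pontil. A gang of adversarial bandits. NeurIPS 2021.

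[7] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML 2014.

[8] T. Kocák, R. Munos, B. Kveton, S. Agrawal, M. Valko. Spectral bandits. JMLR, 2020.

[9] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[10] Y. Pilavcı, P.-O. Amblard, S. Barthelmé, N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.

[11] A. Loukas. Graph reduction with spectral and cut guarantees. JMLR, 2019.

[12] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. STOC 2013.

[13] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. STOC 2012.

[14] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Computing, 2003.

[15] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. ALT 2008.

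[16] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS 2020.

[17] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[18] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[19] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.

[20] F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. IEEE Trans. Circuits and Systems I, 2013.

## A Appendix

In all lower bounds the payoffs are $\pm1$. Two such laws with means $y,y'\in[-\frac12,\frac12]$ satisfy
$$\mathrm{KL}\le\chi^2=\frac{(y-y')^2}{1-y'^2}\le\frac43(y-y')^2.\tag{2}$$
We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

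### A.1 Proof of Lemma 1

Fix a round of the block, and condition on everything before the draw of $x_t$. Write $u=u_{i_t}$, $\eta=\hat u-u$ and $\bar x=\mathbb E_\nu x$. The matrix $H$ is invertible on the span of $\mathcal X_t$. Optimality of $\nu$, in the direction of the point mass at $x\in\mathcal X_t$, gives
$$\hat u^\top(x-\bar x)\le s-\frac sd\,x^\top H^+x .$$
On that span, $Q^{-1}=H^{-1}+dI$. So every $y$ in the span with $\|y\|\le1$ satisfies
$$|\eta^\top y|\le\frac sd\,y^\top H^+y+s+\frac d{4s}\|\eta\|_Q^2 .$$
Apply this to an optimal $x$ and to $\bar x$. Since $\bar x\bar x^\top\preceq H$, we have $\bar x^\top H^+\bar x\le1$. Therefore
$$\mathbb E\,r_t=\hat u^\top(x-\bar x)-\eta^\top x+\eta^\top\bar x\le4s+\frac d{2s}\|\eta\|_Q^2.\tag{3}$$

Since $|\hat u^\top x_t-a_t|\le3$, we have
$$\mathbb Eg=Q\eta,\qquad\mathbb E\,gg^\top\preceq9H(I+dH)^{-2}\preceq9Q .$$
Let $w^*$ represent $W$, and put $\Delta=u-Zw^*$, so that $Z(w-w^*)=\eta+\Delta$. Denote the updated state by $A',w'$, and note that $A'$ does not depend on the draw. Projection does not increase the distance to $w^*$, so
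$$\|w'-w^*\|_{A'}^2\le\|w-w^*\|_A^2+\|\eta+\Delta\|_Q^2-2g^\top(\eta+\Delta)+g^\top ZA'^{-1}Z^\top g .$$
The two middle terms have total expectation $\|\Delta\|_Q^2-\|\eta\|_Q^2$. The last term has expectation at most
$$9\operatorname{tr}\big(A'^{-1}(A'-A)\big)\le9\ln(|A'|/|A|).$$

Because $Q\preceq I/d$, we have $\|\Delta\|_Q^2\le\|\Delta\|^2/d$, and the final matrix satisfies
$$A\preceq d\Big(I+d^{-2}\sum_t\phi_{i_t}\phi_{i_t}^\top\Big)\otimes I_d .$$
Whether a round belongs to the block is decided before the draw. We may therefore sum the conditional inequalities and telescope, obtaining
$$\mathbb E\sum_t\|\eta_t\|_{Q_t}^2\le d\|W\|_F^2+9d\,\mathbb E\ln\Big|I+d^{-2}\sum_t\phi_{i_t}\phi_{i_t}^\top\Big|+\frac1d\,\mathbb E\sum_t\|\Delta_t\|^2 .$$
Combining this with (3) proves the lemma. ∎

### A.2 Proof of Lemma 2

Rotate $\Phi$ so that $\Lambda=\sum_{(i,j)\in E}(\Phi_i-\Phi_j)(\Phi_i-\Phi_j)^\top$ is diagonal. Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $[-1,1]^q$. Let $Y_{i\alpha}$ be $\xi_\alpha^\top\Phi_i$ clipped to $[-1,1]$. With $\epsilon=1/8$, set
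$$u_i=\frac\epsilon{\sqrt d}(Y_{i1},\dots,Y_{id}).$$
Clipping is a contraction, and $\xi_\alpha^\top\Lambda\xi_\alpha\le\operatorname{tr}\Lambda\le S^2$. So $U$ is always admissible.

Draw users independently from $\mu$, and always offer $\{\pm1/\sqrt d\}^d$. Playing $\sigma/\sqrt d$ for user $i$ has regret
$$\frac\epsilon d\sum_\alpha\big(|Y_{i\alpha}|-Y_{i\alpha}\sigma_\alpha\big).\tag{4}$$
Fix a round $t$, a user $i$ with $\mu_i>0$, and a coordinate $\alpha$. Put $v=\|\Phi_i\|\le1$.

The variable $X=\xi_\alpha^\top\Phi_i$ has $\mathbb EX^2=v^2/3$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge v/3$. Since $(|X|-1)_+\le X^2/4$, it follows that $\mathbb E|Y_{i\alpha}|\ge v/4$.

Now fix the other vectors $\xi_{\alpha'}$, and let $f(\xi_\alpha)$ be the expected value of $\sigma_\alpha$ in round $t$, given $i_t=i$. By (2) and the chain rule, the histories under $\xi_\alpha$ and $\xi_\alpha'$ have divergence at most
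$$\frac{4T\epsilon^2}{3d^2}\sum_j\mu_j\big((\xi_\alpha-\xi'_\alpha)^\top\Phi_j\big)^2\le\frac43\epsilon^2\|\xi_\alpha-\xi'_\alpha\|^2 .$$
By Pinsker's inequality, $f$ is $2\epsilon$-Lipschitz. The Poincaré inequality for the uniform measure on $[-1,1]^q$ states that $\operatorname{Var}f\le(2/\pi)^2\,\mathbb E\|\nabla f\|^2$. Since $Y_{i\alpha}$ is centered, with variance at most $v^2/3$,
$$\mathbb E[Y_{i\alpha}f]\le\frac v{\sqrt3}\cdot\frac{4\epsilon}\pi\le\epsilon v .$$
Thus (4) has expectation at least $\epsilon(v/4-\epsilon v)=v/64$. Average over $i$ and sum over $t$. ∎

### A.3 Proof of Theorem 1

Let $e_i$ denote standard basis vectors, and let $\operatorname{Res}(i,j)=(e_i-e_j)^\top L^+(e_i-e_j)$ be the effective resistance. We use the identities
$$u_i-u_j=UL^{1/2}(L^+)^{1/2}(e_i-e_j),\qquad\|UL^{1/2}\|_F^2=\mathcal E(U).\tag{5}$$
Suppose that $V$ is divided into $k$ cells, and that each user $i$ is within resistance $\gamma>0$ of the center $c(i)$ of its cell. We build two learners from this cover.

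**Merging.** Make each cell a macro-node in a block of its own. By (5), $\|u_i-u_{c(i)}\|^2\le S^2\gamma$. Sum (1) over the cells and optimize a common scale $s$. This gives
$$\mathcal R_1\lesssim\sqrt{T\,(d^2\ell k+S^2\gamma T)}.\tag{6}$$

**Splitting.** List the users cell by cell, and cut the list into $m=\lceil n/b\rceil$ consecutive blocks of size at most $b$. If block $B$ meets $k_B$ cells, then $\sum_Bk_B\le k+m$. In block $B$ use the features
$$\phi_i=\Big(e_{c(i)},\ \kappa(L^+)^{1/2}(e_i-e_{c(i)})\Big),\qquad\kappa^2=dS\sqrt{m/(\gamma T)},$$
where the first component is indexed by those $k_B$ cells.

Let $W$ consist of the $k_B$ columns $u_c$, followed by $\kappa^{-1}UL^{1/2}$. By (5), $W\phi_i=u_i$ and $\|W\|_F^2\le k_B+S^2/\kappa^2$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Also $\ln|I+M|\le\operatorname{tr}M$ for $M\succeq0$. So the log-determinant in Lemma 1 is at most $k_B\ell+\kappa^2\gamma T_B/d^2$. Summing over the blocks and optimizing $s$ gives
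$$\mathcal R_b^{\rm split}\lesssim\sqrt{T\Big(d^2\ell(k+m)+dS\sqrt{m\gamma T}\Big)}.\tag{7}$$

**Choosing the cover.** Start from any node $c_1$. Let $\gamma_j=\max_i\min_{h\le j}\operatorname{Res}(i,c_h)$, and let $c_{j+1}$ attain this maximum. Let $k$ be the first index with $S^2T\gamma_k\le d^2k^2$; it exists because $\gamma_n=0$. Use the centers $c_1,\dots,c_k$ and $\gamma=d^2k^2/(S^2T)$. Then (6) and (7) become
$$\mathcal R_1\lesssim d\sqrt{kT}\,\sqrt{\ell+k},\qquad\mathcal R_b^{\rm split}\lesssim d\sqrt{kT}\,\sqrt{\ell+\ell m/k+\sqrt m}.\tag{8}$$

**The lower bound.** Let $\mu$ be uniform on the centers, and put $\beta=\min\{1,\frac d2\sqrt{k/T}\}$. Set $\Phi_{c_j}=\beta e_j\in\mathbb R^k$, and extend $\Phi$ harmonically to $V$. Its values are convex combinations of the values at the centers, so $\|\Phi_i\|\le1$. Also
$$\sum_i\mu_i\Phi_i\Phi_i^\top=(\beta^2/k)I\preceq(d^2/T)I .$$
If $k=1$, then $\mathcal E(\Phi)=0$.

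For $k\ge2$, we use the following standard facts (see, e.g., [20]). The Schur complement of $L$ onto the centers is the Laplacian of a connected graph with weights $\omega_{jh}\ge0$. It preserves effective resistances, and its quadratic form is the energy of the harmonic extension. Taking the trace of its product with its pseudoinverse gives Foster's identity,
$$\sum_{j<h}\omega_{jh}\operatorname{Res}(c_j,c_h)=k-1 .$$
Each of these resistances is at least $\gamma_{k-1}>d^2(k-1)^2/(S^2T)$. Hence
$$\mathcal E(\Phi)=2\beta^2\sum_{j<h}\omega_{jh}\le\frac{2\beta^2S^2T}{d^2(k-1)}\le S^2 .$$
Lemma 2 gives $\mathcal R^*\ge\beta T/64$.

If $\beta=1$, the theorem follows because every learner has regret at most $2T$. Otherwise $\mathcal R^*\gtrsim d\sqrt{kT}$. For the first claim, use the first bound in (8) when $k\le\sqrt{\ell m}$, and the second bound otherwise. For the second claim, always use the second bound. In both cases, $m\le2n/b$. ∎

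### A.4 Proof of Theorem 2

Put $\tau=\ell d^2/T$. A *plan* $P$ consists of a set $V_0\subseteq V$ and a partition of the other users into clusters. Each cluster $C$ has a center $c(C)\in V$ and a scale $s_C$, which is a power of two in $[\min\{1,\sqrt\tau\},1]$. There are finitely many plans. For a Euclidean map $F$ on $V$, define
$$J(P,F)=\mu(V_0)+\sum_C\left[s_C\,\mu(C)+\frac1{s_C}\Big(\tau+\sum_{i\in C}\mu_i\|F_i-F_{c(C)}\|^2\Big)\right].$$
A plan defines a learner of width one. It plays an arbitrary context on $V_0$, and runs Figure 1 with $\phi_i=1$ and scale $s_C$ on each cluster. By (1), its regret is at most $5TJ(P,U)$ in every environment with frequencies $\mu$.

We will show that
$$\min_PJ(P,F)\lesssim\sqrt\ell\,\mathcal R^*(\mu)/T\qquad\text{whenever }\mathcal E(F)\le S^2.\tag{9}$$
This suffices. Indeed, $J$ is affine in the matrix of squared distances of $F$. These matrices form a convex set, as one sees by concatenating rescaled maps. The set is compact, because $G$ is connected and each configuration can be realized in $\mathbb R^n$ with $F_1=0$. The minimax theorem then gives one distribution over plans for which $\mathbb EJ(P,F)$ obeys the bound in (9) for every such $F$, including $F=U$.

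**Radii.** Fix $F$, and put $\delta_{ij}=\|F_i-F_j\|$. Let $\rho_i$ be the largest $\rho\in(0,1]$ such that
$$\rho^2\mu\{j:\delta_{ij}<\rho\}\le\tau .$$
It exists by left-continuity, and $\rho_i\ge\min\{1,\sqrt\tau\}$. Inclusion of balls gives $|\rho_i-\rho_j|\le\delta_{ij}$. Taking a limit from the right gives
$$\rho_i^2\,\mu\{j:\delta_{ij}\le\rho_i\}\ge\tau\qquad\text{if }\rho_i<1.\tag{10}$$
Write $\bar\rho=\sum_i\mu_i\rho_i$. We construct a plan of cost at most $10\bar\rho$, and then show that $\bar\rho\lesssim\sqrt\ell\,\mathcal R^*(\mu)/T$.

**The plan.** Let $V_0=\{i:\rho_i=1\}$. Among the other users, repeatedly choose an unassigned $c$ of smallest radius as a center. Assign to it every unassigned $i\notin V_0$ with $\delta_{ic}\le2\rho_i$.

If the center $c'$ precedes $c$, then $\delta_{cc'}>2\rho_c\ge\rho_c+\rho_{c'}$. So the balls $\{j:\delta_{cj}\le\rho_c\}$ around the centers are disjoint.

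Every $j$ in the ball around $c$ has $\rho_j\ge\rho_c/2$. To see this, suppose that $\rho_j<\rho_c$. Then $j$ was assigned to an earlier center $c'$, and $2\rho_c<\delta_{cc'}\le\rho_c+2\rho_j$. With (10), we conclude that
$$\sum_c\frac\tau{\rho_c}\le\sum_c\rho_c\,\mu\{j:\delta_{cj}\le\rho_c\}\le2\bar\rho .$$

Give each $i\notin V_0$ the power of two in $[\rho_i,2\rho_i)$ as its scale. Form clusters from the users that share both a center and a scale. The parts of $J$ are bounded as follows.

- We have $\mu(V_0)+\sum_Cs_C\mu(C)\le2\bar\rho$.
- The scales used at a center $c$ are distinct powers of two, each at least $\rho_c$. Hence $\sum_C\tau/s_C\le\sum_c2\tau/\rho_c\le4\bar\rho$.
- Since $\delta_{ic}\le2\rho_i$, the squared-distance terms sum to at most $4\bar\rho$.

Thus $J(P,F)\le10\bar\rho$.

**The hard instance.** For $s\in2^{\mathbb Z}$, define
$$h_s(\rho)=\max\{0,\min\{\rho-s,\,4s-\rho\}\}.$$
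These functions are 1-Lipschitz and satisfy $h_s(\rho)\le\min\{3s/2,\,3\rho/5\}$. At most two of them are nonzero at any $\rho$. The one with $3s/2\le\rho<3s$ is at least $\rho/3$. Hence $\rho^2/9\le\sum_sh_s(\rho)^2\le\rho^2$. Define
$$K_{ij}=\sum_sh_s(\rho_i)h_s(\rho_j)\exp(-\ell\delta_{ij}^2/s^2).$$
Gaussian kernels are positive semidefinite, so $K\succeq0$. Moreover,
$$
\begin{aligned}
K_{ii}+K_{jj}-2K_{ij}
&=\sum_s\big(h_s(\rho_i)-h_s(\rho_j)\big)^2+2\sum_sh_s(\rho_i)h_s(\rho_j)\big(1-e^{-\ell\delta_{ij}^2/s^2}\big)\\
&\le(4+9\ell)\,\delta_{ij}^2\le13\ell\,\delta_{ij}^2 .
\end{aligned}\tag{11}
$$

Call a pair $(i,j)$ *near* if $\delta_{ij}<\min\{\rho_i,\rho_j\}$. Every pair has $0\le K_{ij}\le\rho_i\rho_j$. If a pair is not near, then every $s$ contributing to $K_{ij}$ is smaller than $\delta_{ij}$, so $K_{ij}\le e^{-\ell}$. For a unit vector $z$, use
$$2|z_iz_j|\sqrt{\mu_i\mu_j}\,\rho_i\rho_j\le z_i^2\rho_i^2\mu_j+z_j^2\rho_j^2\mu_i$$
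on the near pairs. This gives
$$\sum_{i,j}z_iz_j\sqrt{\mu_i\mu_j}\,K_{ij}\le\sum_iz_i^2\rho_i^2\,\mu\{j:\delta_{ij}<\rho_i\}+e^{-\ell}\Big(\sum_i|z_i|\sqrt{\mu_i}\Big)^2\le\tau+e^{-\ell}\le2\tau.\tag{12}$$

Let $\Phi$ have Gram matrix $K/(13\ell)$. Then $\rho_i/(11\sqrt\ell)\le\|\Phi_i\|\le1$, and (11) gives $\mathcal E(\Phi)\le\mathcal E(F)\le S^2$. The matrix $\sum_i\mu_i\Phi_i\Phi_i^\top$ has the same nonzero eigenvalues as $(\sqrt{\mu_i\mu_j}\,K_{ij})/(13\ell)$. By (12), these are at most $d^2/T$. Lemma 2 now gives $\mathcal R^*(\mu)\gtrsim T\bar\rho/\sqrt\ell$, which proves (9). ∎

### A.5 The costs of merging and splitting

**Lemma 3.** *Fix an architecture and a learner that uses it. Draw users independently from $\mu$.*

*(a) Let $u_i=f_ie_1$, and always offer $\{\pm e_1\}$. Then the expected regret is at least*
$$T\sum_C\left(\sum_{i\in C}\mu_i|f_i|-\Big|\sum_{i\in C}\mu_if_i\Big|\right),$$
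*where $C$ ranges over the macro-nodes.*

*(b) Let $0<\epsilon\le1/2$. Give all users the parameter $\epsilon\xi/\sqrt d$, with $\xi$ uniform in $\{\pm1\}^d$, and always offer $\{\pm1/\sqrt d\}^d$. Call a block $B$ small if $\mu(B)\le d^2/(16\epsilon^2T)$. Then the expected regret is at least $\epsilon T/2$ times the total mass of the small blocks.*

*Proof.* (a) Given the current macro-node, the choice is independent of the current user. The displayed quantity is the regret of the best sign for each macro-node.

(b) Playing $\sigma/\sqrt d$ has regret $\frac\epsilon d\sum_\alpha(1-\xi_\alpha\sigma_\alpha)$. By (2), flipping $\xi_\alpha$ changes the law of a small block's history by divergence at most
$$T\mu(B)\cdot\tfrac43(2\epsilon/d)^2\le\tfrac13 .$$
The total variation distance is thus below $1/2$. Hence $\mathbb E[\xi_\alpha\sigma_\alpha\mid i_t\in B]\le1/2$ in every round. ∎

For a random architecture, we apply the lemma conditionally and average. This is valid because the environments below are drawn independently of the architecture.

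### A.6 Proof of Theorem 3

Let $N=2^p$ be the number of leaves. Let $M$ be the number of macro-nodes that contain a leaf, and put $z=\mathbb EM/N$.

**First environment.** Choose a depth $h\in\{0,\dots,p-1\}$ uniformly, and then a node $v$ at that depth uniformly. Set $f=1/2$ on the left subtree of $v$, $f=-1/2$ on its right subtree, and $f=0$ elsewhere. Then $\mathcal E(f)=1/2$. Draw users uniformly from the $2^{p-h}$ leaves below $v$.

Let $\lambda_v(C)$ be the smaller of the numbers of leaves that $C$ has in the two subtrees of $v$. By Lemma 3(a), the regret given $v$ is at least $T2^{h-p}\sum_C\lambda_v(C)$.

A set of $j\ge1$ leaves branches at exactly $j-1$ nodes of the tree. Hence $\sum_C\sum_v\lambda_v(C)\ge N-M$. A node at depth $h$ is chosen with probability $2^{-h}/p$, so the expected regret is at least
$$\frac Tp(1-z).\tag{13}$$

**Second environment.** Take $T$ as in part (a). Apply Lemma 3(b) with $\mu$ uniform on all leaves and $\epsilon=1/(12p)$. Since $T\le2d^2p^2N/b$, every block with at most $4b$ leaves is small.

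There are at most $N/(4b)$ other blocks, and they hold at most $N/4$ macro-nodes. So at least $M-N/4$ leaves lie in small blocks, and the expected regret is at least
$$\frac T{24p}\Big(z-\frac14\Big).\tag{14}$$

**Part (a).** Use (13) if $z\le1/2$, and (14) otherwise. This gives $\mathcal R_b\ge T/(96p)$.

Every node is within resistance $p$ of the root. Apply (7) with $k=m=1$ and $\gamma=p$, and write $\theta=T/d^2\ge p^2N/b$. Since $\ell\lesssim\sqrt\theta$,
$$\mathcal R^*\lesssim T\sqrt{\ell/\theta+\sqrt{p/\theta}}\lesssim T(p/\theta)^{1/4}\le T\Big(\frac b{pN}\Big)^{1/4}.$$
The ratio is therefore at least a constant times $(N/b)^{1/4}p^{-3/4}$.

**Part (b).** With a single block, $M\le b\le N/2$, and (13) holds for every $T$. The bound on $\mathcal R^*$ follows from (1), applied to each user separately.

**Part (c).** Apply Lemma 3(b) with $\mu$ uniform on $V$ and $\epsilon=\frac d4\sqrt{n/(bT)}$. Every block is small, so $\mathcal R_b^{\rm split}\ge\frac d8\sqrt{nT/b}$. In any connected graph, resistances are at most $n$. So (6) with $k=1$ and $\gamma=n$ gives $\mathcal R^*\lesssim d\sqrt{\ell T}$. ∎

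### A.7 Proof of Theorem 4

Identify $V$ with $\{\pm1\}^D$. For $\mathcal I\subseteq\{1,\dots,D\}$, let $\chi_{\mathcal I}$ be the product of the coordinates in $\mathcal I$. Put $\epsilon^2=d^2n^{1/4}/(32T)$. Then $S^2=2n\epsilon^2$ and $n\epsilon^2\le1/32$, and $\ell$ is within a constant factor of $D$.

Write $u_i=\sum_{\mathcal I}\tilde u_{\mathcal I}\,\chi_{\mathcal I}(i)$. Since $L\chi_{\mathcal I}=2|\mathcal I|\chi_{\mathcal I}$, the smoothness constraint reads
$$\sum_{\mathcal I}|\mathcal I|\,\|\tilde u_{\mathcal I}\|^2\le\epsilon^2 .$$

**An unrestricted learner.** Run Figure 1 on all users, with $\phi_i=(\chi_{\mathcal I}(i))_{|\mathcal I|\le D/40}$. The binary entropy of $1/40$ is below $1/5$, so there are $q\le n^{1/5}$ features. Let $W$ have the corresponding columns $\tilde u_{\mathcal I}$. By Parseval's identity, $\|W\|_F\le1$ and
$$\frac1n\sum_i\|u_i-W\phi_i\|^2\le\epsilon^2\min\{1,40/D\}.$$
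Each term of this sum is at most $n\epsilon^2\le1$, so $W\in\mathcal W$. Since $\|\phi_i\|^2=q$, the log-determinant in Lemma 1 is at most $q\ell$. Optimizing $s$ gives
$$\mathcal R^*(\mu)\lesssim\sqrt{T\,(d^2q\ell+T\epsilon^2/D)}\lesssim\epsilon T\sqrt{\ell n^{-1/20}+1/D}\lesssim\frac{\epsilon T}{\sqrt D}.\tag{15}$$

**Learners of width $b$.** Call a macro-node *large* if it has at least $\sqrt n$ users. Let $z$ be the expected fraction of users in large macro-nodes.

Let $y_j$ be the mean of coordinate $j$ over a large macro-node $C$. A sign with mean $y$ has entropy at most $\ln2-y^2/2$. Subadditivity of entropy, applied to a uniform element of $C$, gives
$$\tfrac12D\ln2\le D\ln2-\tfrac12\sum_jy_j^2 .$$
Hence $D^{-1}\sum_j|y_j|\le\sqrt{\ln2}<5/6$. Apply Lemma 3(a) to the admissible function $f=\epsilon\chi_{\{j\}}$, with $j$ uniform. The expected regret is at least $\epsilon Tz/6$.

Next apply Lemma 3(b). A block is small exactly when it has at most $2n^{3/4}$ users. There are at most $n^{1/4}/2$ other blocks. Their macro-nodes that are not large contain at most $\frac12n^{1/4}\,b\sqrt n\le n/2$ users in total. The small blocks therefore have expected mass at least $1/2-z$, and the expected regret is at least $\frac12\epsilon T(\frac12-z)$.

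Use the first environment if $z\ge1/4$, and the second otherwise. This gives $\mathcal R_b(\mu)\ge\epsilon T/24$, and comparison with (15) proves the theorem. ∎
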